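# Exact Preferences Can Be Exponentially Weaker than Rewards When Only the Optimal Q-Function Is Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Reward-Net saves preference labels by letting the Q-function guide reward learning. We ask whether a simple Q-function is enough to guarantee such savings. The dynamics are known and deterministic, the teacher compares returns without error, and the optimal Q-function is linear in $d$ known features. No model of the reward is assumed. In this setting, $2d$ numerical returns determine an optimal policy. We prove that, at a fixed accuracy and for horizons at least a fixed polynomial in $d$, the worst-case number of episode comparisons needed is $2^{\Theta(d)}$, even with two actions. At such horizons, comparisons of arbitrary segments do not remove the difficulty: $2^{\Omega(d)}$ labels are needed with unrestricted action sets, and $2^{\Omega(\sqrt d)}$ with at most $\sqrt d$ actions. Since there is no noise to hide behind, the proof builds instances in which every comparison has the same outcome for all but an exponentially small fraction of the parameters.

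## 1 Introduction

Preference-based reinforcement learning (PbRL) replaces a hand-written reward by a teacher who compares pieces of behavior [1]. Labels are its main cost. Methods are commonly evaluated with a simulator and a scripted teacher that prefers the segment of larger true return [2, 3].

Meta-Reward-Net (MRN), introduced by Liu, Bai, Du and Yang [3], uses each label twice. A supervised loss reads it as a comparison of returns, and an outer loss reads it as a comparison of Q-values. The resulting gains suggest that the number of labels might be governed by the complexity of the Q-function, whatever the reward looks like. The convergence theorems in [3] concern gradient norms and leave this question open.

With numerical feedback, the suggestion is correct in deterministic systems. If the optimal Q-function is linear in $d$ features, $O(d)$ episodes suffice [4]. One might expect a perfect teacher to be almost as useful. It identifies the best of any list of episodes, and it detects arbitrarily small differences in return.

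We show that it can be exponentially less useful. The table gives the number of queries needed for regret $1/8$, with two actions, known deterministic dynamics, a linear optimal Q-function, and horizon $H$ at least a fixed polynomial in $d$.

| Feedback | Worst-case queries |
|---|---|
| Numerical return of an episode | at most $2d$ |
| Exact comparison of two optimal Q-values | at most $H$ |
| Exact comparison of two episode returns | $2^{\Theta(d)}$ |

The first two rows are elementary, and the third is the main result. The two readings of a label in MRN therefore have exponentially different power, and no optimization method can close the gap in general.

This paper makes three contributions, all in the setting just described. First, it proves a $2^{\Omega(d)}$ lower bound with two actions. Second, it proves an upper bound of $(6/\varepsilon)^d$ for regret $\varepsilon$, so exhaustive search over Q-functions is optimal up to the constant in the exponent. Third, it extends the lower bound to comparisons of arbitrary segments, at the price of more actions.

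## 2 Related Work

**Preference-based Reinforcement Learning.** Besides MRN, Hejna and Sadigh [5] parameterize preference learning by a Q-function, and Knox et al. [6] study teachers whose choices depend on optimal values. Wang, Liu and Jin [7] reduce preference feedback to reward feedback when the link function is known and has slope bounded below. They also observe that exact comparisons may fail to identify an optimal policy under stochastic dynamics. In our setting an optimal policy is always identifiable. Chen et al. [8] separate outcome feedback from per-step feedback exponentially. Our separation is between two exact forms of outcome feedback.

**Linear Optimal Value Functions.** Deterministic systems with exact rewards are learnable from few samples [4, 9]. Weisz, Amortila and Szepesvári [10] proved an exponential lower bound with noisy rewards and exponentially many actions. The closest earlier result is that of Weisz, Szepesvári and György [11], who obtained $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with polynomially many actions. They also gave a polynomial algorithm for deterministic transitions, a fixed number of actions, and noisy per-step rewards.

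We borrow from [10, 11] the idea of making the informative part of the return decay geometrically. There, noise conceals what remains. An exact comparison has no noise, so concealing this remainder is our main task.

**Comparison Queries.** Kane et al. [12] developed the inference dimension. Their lower bounds use hypotheses that all induce the same order, a principle we also follow. Cohen-Addad et al. [13] optimize a linear objective over any subset of $\{0,1\}^d$ with $\widetilde O(d^2)$ comparisons. That result concerns linear returns, whereas a linear Q-function only makes returns piecewise linear in the parameter.

**Codes.** Our features come from expander codes [14]. The local inequalities in Lemma 4 resemble those used in linear programming decoding [15].

## 3 Preliminaries

**Deterministic MDPs.** An instance has finitely many states and actions, deterministic transitions and rewards, and a start state $s_1$ from which every state is reachable. Every action sequence reaches a terminal state within $H$ steps. A *segment* is a nonempty run of consecutive transitions. An *episode* is a segment from $s_1$ to a terminal state.

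The *gap* of an action is $V^*(s)-Q^*(s,a)$. By the Bellman equation, a segment $\sigma$ from $s$ to $s'$ satisfies

$$\operatorname{return}(\sigma)=V^*(s)-V^*(s')-\operatorname{cost}(\sigma), \tag{1}$$

where $\operatorname{cost}(\sigma)$ is the sum of its gaps. The cost of an episode is its regret.

An instance is *$d$-realizable* if $Q^*(s,a)=\langle\phi(s,a),\theta\rangle$ for some $\theta\in\mathbb R^d$, and every episode has regret at most $1$.

**Preference Feedback.** The learner knows the transitions and $\phi$, but neither the rewards nor $\theta$. It may be randomized and has unlimited computation. It adaptively submits pairs of episodes, or pairs of segments where stated. The teacher says which has the larger return, or reports a tie. Finally, the learner outputs an episode.

## 4 Hiding a Q-Function from an Exact Teacher

This section describes the hard instances and states the results. Proofs are in the appendices.

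### 4.1 Gate Trees

Any function $Q$ is the optimal Q-function of the reward

$$r(s,a)=Q(s,a)-\max_{a'}Q(s',a'), \tag{2}$$

where $s'$ is the successor and the maximum is zero at terminal states. So we may design $Q$ directly.

Our parameters have entries in $\{\pm1\}$, with $\theta_0=1$. A *form* is a coefficient vector $f$, evaluated as $f(\theta)=\langle f,\theta\rangle$. Numbers are identified with constant forms. We write $f_0$ for the constant coefficient and $f^\circ=f-f_0$. Norms refer to coefficients, and $\|\cdot\|$ is Euclidean.

A *gate tree* is a finite binary tree with a form $g_v$, called its gate, at each internal node. Set $Q(v,0)=g_v(\theta)$ and $Q(v,1)=-g_v(\theta)$. Actions $0$ and $1$ then have gaps

$$|g_v(\theta)|-g_v(\theta)\qquad\text{and}\qquad |g_v(\theta)|+g_v(\theta).$$

The *carry* of a path is the form $2\sum g_v$, summed over the nodes where the path takes action $1$. If all gates on a path are nonnegative at $\theta$, its cost equals its carry evaluated at $\theta$.

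### 4.2 Two-level Construction

**Inner Level: An Amplifier.** The first ingredient is a tree in which any fixed path almost always costs nearly $1$. Throughout, $n$ is sufficiently large and $N=2^{n^2}$.

**Lemma 1.** *There are an absolute constant $c_0>0$ and a random vector $\theta\in\{\pm1\}^{m+1}$, with $m\le27n$ and $\theta_0=1$, such that the following holds. For every integer $1\le R\le2^n$, there is a gate tree of depth $h=O(Rn^{63})$ whose gates have $\ell_1$ norm at most $1$. Each root-to-leaf path has a class $\kappa\in\{0,\dots,N-1\}$, and each class has forms $c_\kappa,e_\kappa$, with these properties.*

- *(A1) Always $0\le e_\kappa(\theta)\le2^{-R}$, and a path of class $\kappa$ costs at most $1-e_\kappa(\theta)$. For each path, equality holds with probability at least $1-h2^{-c_0n}$.*
- *(A2) A path of class $\kappa$ has carry $c_\kappa$.*
- *(A3) A path that takes action $1$ more often has a larger class. The all-zero path has class $0$.*

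The bound $N$ does not depend on $R$. This lets us make the remainder $e_\kappa$ much smaller than $1/N$.

**Outer Level: Masking the Remainder.** An exact teacher could still detect $e_\kappa$. We mask it with a smaller amplifier whose scale increases with $\kappa$, and repeat. Before each new amplifier, the agent must guess one secret bit. A wrong guess switches off all later amplifiers by making their gates positive. The scales are chosen so that this does not change the order of episodes.

Draw $z\in\{0,1\}^n$ uniformly and independently of $\theta$, and append the coordinates $(-1)^{z_i}$ to the parameter. Put

$$Z=N^2,\qquad R=26n^2,\qquad \lambda_i=Z^{-8i}\lambda_0 .$$

Here $\lambda_0\le1$ is a power of two with $\log_2(1/\lambda_0)=n^{O(1)}$.

An episode consists of $n$ blocks. Block $i$ is an amplifier followed by one binary node, the *fork*. The first amplifier uses the parameter $R+\log_2(1/\lambda_0)$, and the others use $R$.

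Let $\kappa_i$ be the class reached in block $i$, and let $b_i$ be the action at its fork. Define

$$\xi_i=Nb_i+\kappa_i,\qquad D_i=\sum_{j<i}\mathbf 1\{b_j\ne z_j\},$$

$$\nu_1=1,\qquad \nu_{i+1}=Z^{4b_i}\lambda_i(1+\kappa_i).$$

We call $\xi_i$ the $i$-th *digit*. Given the earlier actions, $D_i$ is a form. The gates of block $i$ are defined in three steps.

1. Multiply the amplifier's gates by $\nu_i$.
2. Give the fork the gate $(G_1-G_0)/2$, where
$$G_b=Z^{4b+3}\lambda_i(1+\kappa_i)\,\mathbf 1\{b\ne z_i\}.$$
One of $G_0,G_1$ is zero, so this gate gives action $b$ the gap $G_b$.
3. At each node $v$ of the block, add $\tfrac12Z\nu_i\Delta(v)D_i$ to the gate. Here $\Delta(v)$ is the digit obtained by playing $1,0,0,\dots$ from $v$, minus the digit obtained by playing $0,0,0,\dots$.

By (A3), $1\le\Delta(v)\le N$.

Call an episode *typical* for $(\theta,z)$ if $(b_1,\dots,b_n)\ne z$ and each of its $n$ amplifier paths attains equality in (A1). The second condition refers to the original gates.

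**Lemma 2.** *For every $(\theta,z)$, the costs of typical episodes are ordered by the lexicographic order of their digit strings. Equal strings give equal costs.*

### 4.3 Label Complexity

Below, $c,C>0$ are absolute constants, $d$ is sufficiently large, and $H\ge d^C$.

**Theorem 1.** *There is a distribution over $d$-realizable instances with two actions, common transitions and features, and rewards in $[-1,1]$, with the following property. Any learner making at most $q$ episode comparisons outputs an episode of regret at most $1/8$ with probability at most*

$$(2q+1)\,2^{-cd}.$$

*The instances satisfy $\theta\in\{\pm1\}^d$ and $\|\phi(s,a)\|_1\le1$.*

**Theorem 2.** *Suppose the learner may make $q$ comparisons of arbitrary segments, with any lengths and starting states. There are distributions over $d$-realizable instances, each with common transitions and features and with rewards in $[-1,1]$, under which its probability of achieving regret at most $1/8$ is at most*

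- *(a) $(2q+1)2^{-cd}$, with unrestricted finite action sets;*
- *(b) $(2q+1)2^{-c\sqrt d}$, with at most $\sqrt d$ actions.*

The upper bounds hold for all dimensions and horizons.

**Theorem 3.** *Let $0<\varepsilon\le1$. In every $d$-realizable instance, $(6/\varepsilon)^d$ episode comparisons suffice to find an episode of regret at most $\varepsilon$. An optimal episode can be found from $2d$ numerical episode returns or, with two actions, from $H$ comparisons of optimal Q-values.*

The statement about numerical returns is a version of the known argument in [4, 9].

## 5 Conclusion

A linear optimal Q-function does not by itself make preference learning label-efficient. With two actions, constant accuracy and a sufficiently large polynomial horizon, exact episode comparisons cost $2^{\Theta(d)}$ in the worst case, while numerical returns cost $O(d)$. A polynomial label guarantee for methods such as MRN must therefore use more, for example structure in the reward or a teacher who judges future value.

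**Limitations.** These are worst-case results and do not contradict the experiments in [3]. The horizon exponent is large and has not been optimized: Theorem 1 uses $H=O(d^{66})$. The case of arbitrary segment comparisons with a constant number of actions is not settled here.

## A Construction of the Amplifier

### A.1 Features

**Lemma 3.** *Let $\alpha=2^{-21}$. There are a subgroup $\mathcal C\subseteq\{\pm1\}^n$, a proper subset $F\subset[n]$, and lists of indices called checks, with the following properties. Each check has at most $32$ entries, and the checks have $8n$ entries in total.*

1. *Every $u\in\mathcal C$ has product $1$ over each check, and $u_j=1$ for $j\in F$.*
2. *If $|U|\le\alpha n$, at least half of the members of $U$ occur in a check whose other entries all lie outside $U$.*
3. *Every $J\subseteq[n]\setminus F$ contains at least $|J|/4$ indices whose coordinates are independent uniform signs for uniform $u\in\mathcal C$.*

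*Proof.* Throw eight copies of each index independently into $\lceil n/4\rceil$ bins. Fix $U$ with $|U|=s$, and expose its $8s$ copies in order. Each lands in a bin already used by $U$ with probability at most $32s/n$. The probability that some $U$ with $s\le\alpha n$ has at least $2s$ such repeats is at most

$$\sum_{1\le s\le\alpha n}\Big(\frac{en}{s}\Big)^s2^{8s}\Big(\frac{32s}{n}\Big)^{2s}\le\sum_{s\ge1}(e/8)^s<1 .$$

Fix an outcome where this does not happen. For each such $U$, at least $4s$ copies share their bin with no other copy from $U$. These belong to at least $s/2$ indices. Split the bins into lists of length at most $32$. This gives at most $n/2+1$ checks satisfying property 2.

The vectors satisfying all checks form a space over $\mathbb F_2$ of dimension at least $n/2-1$. Let $\operatorname{rk}(J)$ be the rank of the coordinates in $J$ on this space. Choose an inclusion-maximal $F$ with $\operatorname{rk}(F)\le|F|/4$. Then $F\ne[n]$. Let $\mathcal C$ be the subspace on which the coordinates in $F$ equal $1$.

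For nonempty $J$ disjoint from $F$, maximality gives $\operatorname{rk}(F\cup J)-\operatorname{rk}(F)>|J|/4$. The left side is the rank of $J$ on $\mathcal C$, which proves property 3. $\square$

Draw $(u^1,u^2,u^3)$ uniformly from the triples in $\mathcal C^3$ whose coordinatewise product is $1$. The entries of $\theta$ are the distinct functions among:

- the constant $1$;
- the coordinates $u^a_j$;
- the prefix products of each check, in each copy $u^a$.

There are $m\le27n$ nonconstant entries, and $m\ge1$. Each is a nontrivial character of a finite group and so has mean zero. Hence $f_0=\mathbb E f(\theta)$ for every form $f$. We identify each entry with its basis form.

### A.2 Moves

Put $S=n^7$. A *move* consists of integer forms $g_1,\dots,g_r$ and $p$ such that $r+\|p\|_1+\sum_l\|g_l\|_1\le S$ and

$$\sum_l|g_l(\theta)|\le p(\theta)\quad\text{always, with equality with probability at least }1-2^{-c_0n}. \tag{3}$$

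To run a move, present its gates in order, whichever actions are taken. Write $\epsilon_l=-1$ for action $0$ and $\epsilon_l=1$ for action $1$. The *charge* is the form

$$\psi=p+\sum_l\epsilon_lg_l .$$

The cost incurred is at most $\psi(\theta)$, with equality exactly when (3) is tight. In particular, $\psi(\theta)\ge0$ always, so $0\le\psi_0\le S$.

**Lemma 4.** *For a suitable absolute $c_0>0$ and every nonzero form $x$ with $x_0=0$, some move satisfies*

$$\langle p,x\rangle-\sum_l|\langle g_l,x\rangle|\ge\|x\|/S .$$

*Proof.* For an entry $\chi$ of $\theta$, let $\omega(\chi)=|x_\chi|$. Put $X=\max_\chi\omega(\chi)$ and $\eta=X/(64n^6)$. Since $\|x\|\le\sqrt{27n}\,X$, it suffices to make the left side at least $\eta$.

*Case 1: some entries satisfy $\chi=\chi'\chi''$ and $\omega(\chi)\ge\omega(\chi')+\omega(\chi'')+\eta$.* Let $\sigma$ be the sign of $x_\chi$. Use the single gate $\chi'+\sigma\chi''$, with $p=1+\sigma\chi$. Then (3) is always tight, and the left side is at least $\eta$.

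*Case 2: there are no such entries.* Put $w_j=\eta+\max_a\omega(u^a_j)$. Consider a check $(j_1,\dots,j_L)$, with prefix products $P_0=1,P_1,\dots,P_L=1$ in some copy. Working from either end gives

$$\omega(P_{t-1})\le\sum_{i<t}w_{j_i},\qquad \omega(P_t)\le\sum_{i>t}w_{j_i}.$$

The $t$-th coordinate of the check equals $P_{t-1}P_t$. Therefore

$$w_{j_t}\le2\eta+\sum_{i\ne t}w_{j_i},\qquad X\le32\max_jw_j. \tag{4}$$

Sort the weights as $w_{(1)}\ge\dots\ge w_{(n)}\ge\eta$. Apply property 2 of Lemma 3 to the indices of the $s\le\alpha n$ largest weights. By (4), at least half of them have weight at most $33w_{(s+1)}$. In particular,

$$w_{(\lfloor s/2\rfloor+1)}\le33w_{(s+1)}.$$

Now fix $s=\lfloor\alpha n\rfloor$ and $\tau=w_{(s+1)}$. Iterating the last inequality gives $w_{(1)}\le33^{\log_2n}\tau\le n^6\tau$. By (4), $\tau\ge2\eta$. So at least $s/2$ indices satisfy

$$\tau/2\le\max_a\omega(u^a_j)\le33\tau .$$

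None of them lies in $F$, because $x_0=0$.

By the pigeonhole principle and property 3, we can choose among these indices a set $J$ of size $k=\Omega(n)$ with the following properties.

- The maximum is attained in the same copy, say $u^1$.
- The coefficients of $x$ on the $u^1_j$ have a common sign $\sigma$.
- For $t_j=u^2_j+\sigma u^3_j$, the numbers $\langle t_j,x\rangle\in[-66\tau,66\tau]$ lie in an interval of length $\tau/18$.
- In each copy, the coordinates indexed by $J$ are independent uniform signs.

Let $t=\sum_{j\in J}t_j$. Since $t_j^2=2+2\sigma u^1_j$, we have the pointwise identity

$$t^2+\sum_{i<j}(t_i-t_j)^2=2k^2+2k\sigma\sum_{j\in J}u^1_j. \tag{5}$$

For integers $y$ and $\rho\ge0$,

$$\sum_{b=-\rho}^{\rho}|y-b|\le y^2+\rho(\rho+1), \tag{6}$$

with equality when $|y|\le\rho$. For $|y|>\rho$, the difference is $(|y|-\rho)(|y|-\rho-1)\ge0$.

The move lists, one square of (5) at a time, the gates on the left of (6). For $t_i-t_j$ take $\rho=4$, which always gives equality. For $t$ take $\rho=\lfloor k/600\rfloor$. Let $p$ be the right side of (5) plus all the constants $\rho(\rho+1)$. The total size is $O(n^2)\le S$.

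Equality in (3) can fail only if $|t|>k/600$. Apply Hoeffding's inequality separately to the sums over $u^2$ and $u^3$. The failure probability is at most $4\exp(-k/(2\cdot1200^2))\le2^{-c_0n}$.

Finally,

$$\langle p,x\rangle-\sum_l|\langle g_l,x\rangle|\ge k^2\tau-9\binom k2\frac{\tau}{18}-\Big(\frac{k}{300}+1\Big)66k\tau\ge\frac{k^2\tau}{2}\ge\eta .\qquad\square$$

The next lemma makes every action sequence pay nearly the same prescribed form. Put $K=2S^3$.

**Lemma 5.** *Let $f$ be an integer form with $f_0\ge K\|f^\circ\|$. There is a gate tree made of moves, of depth at most $Kf_0$, such that on every root-to-leaf path the total charge is within distance $K$ of $f$ and the carry has norm at most $Kf_0$.*

*Proof.* Let $v$ be $f$ minus the charges so far. Repeat the following rule.

- If $\|v^\circ\|>S^3$, run the move of Lemma 4 for $x=v^\circ$. Call this a descent.
- Otherwise, if $v_0>0$, run the move with the single gate $\theta_1$ and $p=1$.
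- Otherwise, stop.

For every choice of actions, a descent gives

$$\|x-\psi^\circ\|^2\le\|x\|^2-2\|x\|/S+S^2\le\|x\|^2-\|x\|/S .$$

So it lowers $\|v^\circ\|$ by at least $1/(2S)$. It lowers $v_0$ by an amount in $[0,S]$.

The initial run of descents has length at most $2S\|f^\circ\|$ and leaves $v_0\ge0$. A move of the second kind lowers $v_0$ by exactly $1$ and raises $\|v^\circ\|$ by at most $1$. There are at most $f_0$ such moves, each followed by at most $2S$ descents.

Thus the process stops after at most $4Sf_0$ moves, with $-2S^2\le v_0\le0$ and $\|v^\circ\|\le S^3$. The depth is at most $4S^2f_0$, and the carry has norm at most $8S^2f_0$. $\square$

### A.3 Proof of Lemma 1

The *debt* at a node is $1$ minus the total charge so far. Lemma 5 lets us shrink the debt. To keep the number of classes small, we must also cancel the part of the carry that depends on the path.

Put $B=60K^2$ and $T=KB$. There are epochs $r=0,\dots,R$. In epoch $r$, all forms are measured in the unit $\gamma_r=2^{-r}/(2B)$. At its start, we maintain

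$$\text{debt}=\gamma_rf,\qquad\text{carry}=C_r+\gamma_ry,\qquad\|f-2B\|\le20K,\qquad\|y\|\le8KT. \tag{7}$$

Here $f$ and $y$ are integer forms, and the number $C_r$ depends only on $r$. Initially, $f=2B$, $y=0$ and $C_0=0$.

**Step 1: Set the debt.** Let $f^*=B+\lfloor y/T\rfloor$, rounding each coefficient. Since $\sqrt{m+1}\le K$, we have $\|f^*-B\|\le9K$. Hence $\|f-f^*-B\|\le29K$. So $f-f^*$ satisfies the hypothesis of Lemma 5, and its constant coefficient is at most $2B$.

Run the tree of that lemma. In the current unit, it leaves an integer debt $\tilde f$ and adds an integer carry $w$, where

$$\|\tilde f-f^*\|\le K,\qquad\|w\|\le2KB=2T .$$

Moreover, $\|\tilde f-B\|_1\le10K^2\le B$. Therefore $0\le\tilde f(\theta)\le2B$ always.

**Step 2: Cancel the carry.** Present $T$ consecutive nodes with gate $-\tilde f/2$.

- Action $0$ costs exactly $\tilde f(\theta)$. It is charged $\tilde f$, which pays the whole debt, and it leads to a leaf.
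- Action $1$ has zero cost and charge. It adds $-\tilde f$ to the carry and continues.

After $T$ continuations, $y$ has been replaced by $y+w-T\tilde f=-TB+\tilde y$, where

$$\tilde y=\big(y-T\lfloor y/T\rfloor\big)+w-T(\tilde f-f^*),\qquad\|\tilde y\|\le4KT .$$

Start the next epoch with $f=2\tilde f$, $y=2\tilde y$ and $C_{r+1}=C_r-\gamma_rTB$. This restores (7). After epoch $R$, end at a leaf.

**Verification.** Each epoch has depth at most $3KB=O(n^{63})$. All scaled gates have $\ell_1$ norm at most $1$.

Let $e$ be the debt at a leaf. It is either zero or $\gamma_R\tilde f$, so $0\le e(\theta)\le2^{-R}$. The path costs at most its total charge $1-e(\theta)$. The moves on a path are determined by its actions and do not depend on $\theta$. A union bound over these moves gives the probability claimed in (A1).

Define the class of a path by the triple consisting of its number of actions $1$, its carry, and its debt $e$. Number the classes from zero, in nondecreasing order of the first component. Then (A1)–(A3) hold.

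At a leaf in epoch $r$, both the debt and the carry minus $C_r$ equal $\gamma_r$ times an integer form of norm $n^{O(1)}$. There are $2^{O(n\log n)}$ such integer forms. The number of classes is therefore at most

$$(h+1)(R+1)2^{O(n\log n)}\le N.\qquad\square$$

## B Proof of the Lower Bound for Episodes

**Cost of a Block.** Write $h$ for the depth of the amplifier with parameter $R$. The definitions give

$$\nu_i\ge\lambda_{i-1},\qquad \nu_{i+1}\le\nu_i/Z^3,\qquad G_b\le NZ^7\lambda_i=\lambda_{i-1}/N .$$

Since $2^{-R}=Z^{-13}$, they also give

$$0\le\nu_ie_{\kappa_i}(\theta)\le\lambda_i/4 . \tag{8}$$

If $D_i=0$, the terms added in step 3 of the construction vanish. Block $i$ then costs at most

$$\nu_i\big(1-e_{\kappa_i}(\theta)\big)+G_{b_i}, \tag{9}$$

with equality for typical episodes.

If $D_i\ge1$, every gate in the block is positive, so its cost equals its carry. The terms $\Delta(v)$ telescope to $\xi_i$. By (A2), the block costs exactly

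$$Z\nu_iD_i\xi_i+\nu_ic_{\kappa_i}(\theta)+b_i(G_1-G_0). \tag{10}$$

The last two terms have total absolute value at most $(2h+1)\nu_i$. This case never occurs for $i=1$.

Let $L_i$ be the cost of blocks $i,\dots,n$, with $L_{n+1}=0$. In both cases, block $i$ costs at most $3nNZ\nu_i$. So for every episode and parameter,

$$0\le L_i\le Z^2\nu_i,\qquad L_{i+1}\le\nu_i. \tag{11}$$

Consequently, everything after the first amplifier costs at most $\lambda_0/N+Z^2\nu_2\le2\lambda_0/N$. Every gate after the first amplifier has $\ell_1$ norm at most $\lambda_0$.

**Proof of Lemma 2.** Consider a typical episode and an index $i$ with $D_i=0$. Let $E_i$ be its cost from fork $i$ onward, including that fork. Define

$$\alpha_i=\begin{cases}Z^{4b_i}\lambda_i,&b_i=z_i,\\ Z^{4b_i+3}\lambda_i,&b_i\ne z_i.\end{cases}$$

We claim that

$$|E_i-\alpha_i(1+\kappa_i)|\le\alpha_i/4. \tag{12}$$

Use downward induction on $i$. If $b_i\ne z_i$, the error is $L_{i+1}$, and

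$$L_{i+1}\le Z^2\nu_{i+1}\le\alpha_i/N .$$

If $b_i=z_i$, then $D_{i+1}=0$, and $i<n$ because the episode is typical. Hence

$$E_i=\nu_{i+1}-\nu_{i+1}e_{\kappa_{i+1}}(\theta)+E_{i+1},\qquad\nu_{i+1}=\alpha_i(1+\kappa_i).$$

By induction, $0\le E_{i+1}\le2NZ^7\lambda_{i+1}=2\lambda_i/N$. Together with (8), this proves (12).

Now compare two typical episodes. By (9) and (10), the cost of a block depends only on the parameter and the digits up to that block. Equal digit strings therefore give equal costs.

Otherwise, let $i$ be the first differing position, with $\xi_i<\xi_i'$. The earlier costs agree, as do $D_i$ and $\nu_i$.

If $D_i\ge1$, then (10) and (11) show that the second episode costs more by at least $(Z-4h-3)\nu_i>0$.

If $D_i=0$, the two amplifier costs differ by at most $\lambda_i/4$, by (8). There are two possibilities for the forks.

- If $b_i=b_i'$, then $\kappa_i<\kappa_i'$, and (12) gives $E_i'-E_i\ge\lambda_i/2$.
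- If $b_i=0$ and $b_i'=1$, then $E_i\le2NZ^3\lambda_i$ and $E_i'\ge\frac34Z^4\lambda_i$.

In both cases the second episode costs strictly more. $\square$

**Proof of Theorem 1.** Take $\lambda_0=1$ and $n=\lfloor(d-1)/28\rfloor$, padding with zero features if necessary. Divide all Q-values by $4$, and define rewards by (2). The horizon is $n(h+1)=O(n^{66})$. The bounds above give the required feature norms, rewards and regrets.

Any fixed episode is atypical with probability at most

$$2^{-n}+nh2^{-c_0n}\le2^{-cd}.$$

A typical episode has regret at least $(1-2^{-R})/4>1/8$.

Fix the learner's random seed. Run it against a reference teacher that prefers the lexicographically smaller digit string and reports a tie for equal strings. Its queries and output involve at most $2q+1$ episodes, none of which depends on $(\theta,z)$.

Except with probability $(2q+1)2^{-cd}$, all these episodes are typical. On that event, Lemma 2 and induction on the queries show that the real interaction coincides with the reference interaction. The output then has regret greater than $1/8$. Averaging over the seed completes the proof. $\square$

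## C Proof of the Lower Bound for Segments

We modify the instance while preserving the cost of every remaining episode.

**The First Amplifier.** Group its consecutive gates into *packets*. Replace each packet by one state whose actions are sign patterns.

- For part (a), a packet is a whole move, and all patterns are allowed.
- For part (b), a packet is either a move with one gate or the $2\rho+1$ gates $y-b$ of one square in (6). In the latter case, allow only the $2\rho+2$ patterns that play action $0$ up to some value of $b$ and action $1$ afterward.

A zero-cost pattern is always available. In part (b), there are at most $n$ actions.

Charge a square packet $y^2+\rho(\rho+1)+\sum_b\epsilon_b(y-b)$, in the current unit. By (5), these charges add up to the charge of the move. Call a packet *exact* if its cost equals its charge. This depends on $\theta$ but not on the action taken. No packet costs more than its charge, so all packets on a typical episode are exact.

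The debt $f_v(\theta)$ at a state $v$ is linear in $\theta$ in part (a) and quadratic in part (b). For part (b), add all products $\theta_i\theta_j$ to the parameter. Debts lie in $[0,1]$, because they start at $1$, never increase, and end nonnegative.

Call the internal states of this amplifier *upper* states. At an upper state $v$ with successor $v'$, set $Q(v,a)=f_{v'}(\theta)$. This preserves the gaps. Also, $V^*(v)=f_v(\theta)$ at every exact packet and at every node from Step 2 of Appendix A.3.

**The Remaining States.** Merge the leaves of the first amplifier that have the same class. What follows is a forest of at most $N$ trees, each rooted at a first fork. Call its nonterminal states *lower* states, and number them $1,\dots,M$. Here $M\le N2^{n(h+1)}$ does not depend on $\lambda_0$.

Choose $\lambda_0$ to be the largest power of two with $40M^3\lambda_0\le1$. The first amplifier still has depth $n^{O(1)}$. Give upper and terminal states the index $0$, and put

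$$\Phi(j)=8\lambda_0(j+4Mj^2)\in[0,1].$$

Add $\Phi(j)$ to both Q-values at lower state $j$. This changes no gap.

The differences $\Phi(j)-\Phi(j')$ for $j\ne j'$ are distinct nonzero multiples of $8\lambda_0$. Indeed, after dividing by $8\lambda_0$, the residue modulo $4M$ determines $j-j'$. The full value then determines $j+j'$.

**Proof of Theorem 2.** Extend each segment to an episode in a fixed way, using a prefix that depends only on its starting state. We show that a comparison has a predetermined answer whenever both extensions are typical.

Let $(j,j')$ be the indices of a segment's first and last states. A segment between upper states has return zero. For any other segment, (1) gives

$$\operatorname{return}=\Phi(j)-\Phi(j')+U-U'-\operatorname{cost}(\text{lower part}). \tag{13}$$

If the segment starts at an upper state, $U=e_{\kappa_1}(\theta)$. Otherwise, $U$ is the absolute value of the gate at its start. Likewise, $U'$ is the absolute value of the gate at its last state, or zero if that state is terminal. Each of the last three terms in (13) has magnitude at most $\lambda_0$.

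The equality $j=j'$ is possible only when both are zero. Hence segments with different index pairs are ordered by their known differences of $\Phi$. For segments with the same pair, there are three cases.

1. **$j'\ne0$.** Both segments traverse the same path in the same lower tree and have the same $U$. They tie.
2. **$j\ne0$ and $j'=0$.** Both run from the same state to termination. Their extensions share a prefix, so Lemma 2 determines the answer.
3. **$j=j'=0$.** A segment ending at an upper state has return zero. A segment ending at a terminal state has the return of its extension, namely $e_{\kappa_1}(\theta)-E_1$. This is negative by (8) and (12). Two segments of the latter kind are ordered by Lemma 2.

Divide all Q-values by $4$ and define rewards by (2). The rewards lie in $[-1,1]$. Each extension is atypical with probability $2^{-\Omega(n)}$, so the reference-teacher argument of Theorem 1 applies. The dimension is $O(n)$ in part (a) and $O(n^2)$ in part (b). Choosing $n=\Theta(d)$ or $n=\Theta(\sqrt d)$, respectively, proves the theorem. $\square$

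## D Proof of the Upper Bounds

**Episode Comparisons.** For any $\vartheta\in\mathbb R^d$, define gaps and costs using the values $\langle\phi(s,a),\vartheta\rangle$. Each episode's cost is nonnegative, positively homogeneous and subadditive in $\vartheta$. The same holds for

$$\Gamma(\vartheta)=\max_{\text{episodes }\tau}\operatorname{cost}_\vartheta(\tau).$$

The set $\{\Gamma=0\}$ is the subspace on which all actions at each state have equal value. Pass to the quotient by this subspace, of dimension $d'\le d$. The case $d'=0$ is trivial. Otherwise, $P=\{\Gamma\le1\}$ is a convex body containing $\theta$.

We use a standard symmetrization. The function $y\mapsto\operatorname{vol}(P\cap(y-P))$ is supported on $2P$ and has integral $\operatorname{vol}(P)^2$. So for some $w$, the symmetric body $A=(P-w)\cap(w-P)$ has volume at least $2^{-d'}\operatorname{vol}(P)$.

Choose a maximal set $Y\subset P$ whose translates $y+(\varepsilon/2)A$ are disjoint. They lie in a translate of $(1+\varepsilon/2)P$. Comparing volumes gives

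$$|Y|\le\Big(\frac{4+2\varepsilon}{\varepsilon}\Big)^{d'}\le(6/\varepsilon)^d .$$

By maximality, $\theta\in y+\varepsilon A$ for some $y\in Y$. For $\vartheta=y-\varepsilon w$, we then have $\theta-\vartheta\in\varepsilon P$. An episode $\tau$ that is greedy for $\vartheta$ satisfies

$$\operatorname{cost}_\theta(\tau)\le\operatorname{cost}_\vartheta(\tau)+\Gamma(\theta-\vartheta)\le\varepsilon .$$

Compute one such episode for each $y\in Y$, and find the best with $|Y|-1$ comparisons.

**Numerical Returns.** Process the states in reverse topological order, so that optimal continuations from all successors are known. To compare actions $a,a'$ at $s$, we need $\langle\phi(s,a)-\phi(s,a'),\theta\rangle$. If this feature difference is spanned by those already measured, its value is known.

Otherwise, query two episodes with a common prefix to $s$, followed by $a$ or $a'$ and then optimal play. Their returns differ by exactly the required value. The span grows at most $d$ times, so $2d$ returns suffice.

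**Q-value Comparisons.** With two actions, compare their optimal Q-values at the current state, take the better one, and continue. This uses at most $H$ comparisons and completes the proof of Theorem 3. $\square$
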